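# A SHORT PROOF OF GILLILAND'S THEOREM ON SEQUENTIAL COMPOUND ESTIMATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,X_2,\dots$ be independent, with $X_i$ having probability function $p_{\theta_i}$, where

$$p_\theta(x)=\theta^xh(\theta)g(x),\qquad g(x)>0,\qquad x=0,1,\dots.$$

At stage $i$ the parameter $\theta_i$ is estimated by a function $\varphi_i$ of $X_1,\dots,X_i$, with squared error loss. The sequence $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$ is arbitrary apart from the standing assumption

$$\text{(A1)}\qquad \text{parameters and actions range over }[0,\beta],\quad 0<\beta<\infty.$$

Let $\mathcal F$ be the class of functions from $\{0,1,\dots\}$ into $[0,\beta]$, and let $R(\theta,f)=\sum_x(f(x)-\theta)^2p_\theta(x)$. The modified regret of $\boldsymbol\varphi=(\varphi_1,\varphi_2,\dots)$ is

$$D_n(\boldsymbol\theta,\boldsymbol\varphi)=n^{-1}\sum_{i=1}^nE(\varphi_i-\theta_i)^2-\inf_{f\in\mathcal F}\,n^{-1}\sum_{i=1}^nR(\theta_i,f).\tag{1.1}$$

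The infimum is the Bayes envelope at the empirical distribution of $\theta_1,\dots,\theta_n$; by convexity of the loss, randomized rules do not lower it.

Put $p=p_\beta$, $K=h(0)/h(\beta)\ge1$, $w(0)=0$ and $w(x+1)=g(x)/g(x+1)$. We use two properties of the family, the second of which holds because $h$ is decreasing:

$$w(x+1)p_\theta(x+1)=\theta p_\theta(x),\qquad p_\theta(x)\le Kp(x).\tag{1.2}$$

Let $N_i(x)$ count the occurrences of $x$ among $X_1,\dots,X_i$, and put $k_i=N_i(X_i)$. For $i\ge0$ define the truncated form of the rule of Robbins (1956),

$$f_i(x)=\beta\wedge\frac{w(x+1)N_i(x+1)}{N_i(x)},\qquad\text{with } f_i(x)=\beta\text{ when }N_i(x)=0.\tag{1.3}$$

With square brackets for indicators, the two procedures treated by Gilliland (1968) are

$$\varphi_i^*=f_{i-1}(X_i)\,[k_i>1],\qquad\varphi_i^{**}=f_i(X_i).$$

Below, $\boldsymbol\varphi$ is either one, and $D_n=D_n(\boldsymbol\theta,\boldsymbol\varphi)$.

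Gilliland's main result is that $|D_n|=O(n^{-1/2})$ uniformly in $\boldsymbol\theta$. His hypotheses are drawn from the list

$$\begin{array}{llll}
(\mathrm{A1}^+)&\text{all }\theta_i\ge\alpha\text{ for a fixed }\alpha>0,&&\\
(\mathrm{A2})&\sum p(x)^{1/2}<\infty,&(\mathrm{A3})&S=\sum\{w(x+1)p(x)\}^{1/2}<\infty,\\
(\mathrm{A2}')&\sum xp(x)<\infty,&(\mathrm{A3}')&\sum w(x+1)p(x)^{1/2}<\infty,\\
(\mathrm{A2}^+)&\sum d^xg(x)<\infty\text{ for some }d>\beta,\quad&(\mathrm{A3}^-)&\sum w(x+1)p(x)<\infty.
\end{array}$$

His Theorem 3.2 gives this rate under (A1⁺), (A2), (A2′) and (A3), and his Theorem 3.5 gives it under (A1), (A2⁺) and (A3′). The second set of conditions also implies (A3), since (A2⁺) gives $p(x)=O(\rho^x)$ with $\rho=\beta/d<1$, and $w^{1/2}\le1+w$. We prove the rate under (A1) and (A3) alone, with an explicit constant, and so obtain both theorems at once. His other three theorems follow from the same inequality.

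The original proof measures the distance from $\varphi_i$ to the Bayes rule against $\theta_1,\dots,\theta_i$ at every stage. It passes through two auxiliary procedures and uses two theorems of Hoeffding, the Berry–Esseen theorem and a strengthening of the latter. Later work on related problems handles random ratios by a moment inequality (Singh (1974), Datta (1991)). That can replace the normal approximation, but one must still bound the error of a ratio, bound the drift of the Bayes rules, and sum both over the stages. The proof below does not compare $\varphi_i$ with a Bayes rule. It observes that $f_i$ minimizes an unbiased estimate of risk, and that it moves by at most $\beta/k$ when a value is seen for the $k$th time. These facts hold for every sequence of observations, and they leave only the mean and variance of the final counts $N_n(x)$ to be considered.

The ingredients have precedents. The risk estimate comes from the identity of Hudson (1978), and Jana, Polyanskiy, Teh and Wu (2023) minimize it over monotone rules. Closest to this note are Brick, Han, Martínez León and Shen (2026). They note that in the Poisson case its minimizer over bounded rules is the truncated Robbins rule, and they obtain sharp rates in the set problem, where all $n$ observations precede the first action. The comparison of successive minimizers in Lemma 2.2 is due to Hannan (1957); Gilliland applies it to the true risks, and we apply it to the estimated ones. Its use with a $1/k$ stability bound is the standard analysis of "following the leader" (Cesa-Bianchi and Lugosi (2006), Section 3.2). Unbiased estimates of loss are used for other sequential problems by Weissman et al. (2007) and Garber and Hazan (2011). What is offered here is the application of these ideas to Gilliland's procedures. No result of these papers is assumed in the proofs.

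Section 2 and Section 3.1 contain the whole proof. Section 3.2 adds a sharper bound.

**2. Squared error loss and an estimate of risk.** For $f\in\mathcal F$ let

$$\ell(f,x)=f(x)^2-2w(x)f(x-1),\qquad c(x)=2\beta(\beta+w(x)),$$

the term in $f(x-1)$ being absent at $x=0$. With $\|\cdot\|$ the supremum norm,

$$|\ell(f,x)|\le c(x),\qquad|\ell(f,x)-\ell(f',x)|\le c(x)\|f-f'\|/\beta.\tag{2.1}$$

By (1.2), $\sum_xc(x)p_\theta(x)=2\beta(\beta+\theta)$ is finite and

$$\sum_x\ell(f,x)p_\theta(x)=R(\theta,f)-\theta^2.\tag{2.2}$$

Put $L_0=0$ and

$$L_i(f)=\sum_{j=1}^i\ell(f,X_j)=\sum_x\{N_i(x)f(x)^2-2w(x+1)N_i(x+1)f(x)\}.\tag{2.3}$$

The value (1.3) minimizes the $x$th term over $[0,\beta]$. Hence *$f_i$ minimizes $L_i$ over $\mathcal F$.*

LEMMA 2.1. $\|f_i-f_{i-1}\|\le\beta/k_i$.

PROOF. This is trivial if $k=k_i=1$. If $k\ge2$, the $i$th observation raises one count from $k-1$ to $k$. That count is the denominator of one ratio in (1.3) and a factor in the numerator of at most one other. So wherever $f_i$ and $f_{i-1}$ differ, their values are, in some order, $\beta\wedge t$ and $\beta\wedge(1-1/k)t$ for some $t\ge0$. The second is at least $1-1/k$ times the first, so they differ by at most $\beta/k$. ∎

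LEMMA 2.2. $0\le\sum_{i=1}^n\ell(f_{i-1},X_i)-L_n(f_n)\le\sum_{i=1}^nc(X_i)/k_i$.

PROOF. Since $f_{i-1}$ minimizes $L_{i-1}$ and $f_i$ minimizes $L_i$,

$$\ell(f_i,X_i)\le L_i(f_i)-L_{i-1}(f_{i-1})\le\ell(f_{i-1},X_i).$$

The outer terms differ by at most $c(X_i)/k_i$, by (2.1) and Lemma 2.1. Sum over $i$. ∎

**3. The modified regret.**

3.1. *Bounds and rates of convergence.* It remains to take expectations.

PROPOSITION 3.1. *Under* (A1), *for all $\boldsymbol\theta$ and $n$,*

$$|D_n|\le10\beta K\sum_x(\beta+w(x))\,\{p(x)\wedge(p(x)/n)^{1/2}\}.\tag{3.1}$$

PROOF. Since $f_{i-1}$ is independent of $X_i$, (2.2) gives $E(f_{i-1}(X_i)-\theta_i)^2=E\ell(f_{i-1},X_i)+\theta_i^2$. It also gives $\sum_iR(\theta_i,f)=EL_n(f)+\sum_i\theta_i^2$ for fixed $f$. Therefore $nD_n=A+B-C$, where

$$\begin{aligned}
A&=E\sum_{i=1}^n\{(\varphi_i-\theta_i)^2-(f_{i-1}(X_i)-\theta_i)^2\},\\
B&=E\Big\{\sum_{i=1}^n\ell(f_{i-1},X_i)-L_n(f_n)\Big\},\\
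C&=\inf_fEL_n(f)-E\inf_fL_n(f).
\end{aligned}$$

We have $|\varphi_i-f_{i-1}(X_i)|\le\beta/k_i$, by definition for $\boldsymbol\varphi^*$ and by Lemma 2.1 for $\boldsymbol\varphi^{**}$. So the $i$th summand in $A$ is at most $2\beta^2/k_i\le c(X_i)/k_i$ in absolute value, while $B$ is bounded by Lemma 2.2. Over the stages at which $X_i=x$, the number $k_i$ runs through $1,\dots,N_n(x)$. Thus, with $H(N)=\sum_{k=1}^N1/k$,

$$|A|+|B|\le2\sum_xc(x)\,EH(N_n(x)).\tag{3.2}$$

Put $m(x)=EN_n(x)$. Since $L_n(f)=\sum_xN_n(x)\ell(f,x)$, (2.1) gives

$$|C|\le E\sup_f|L_n(f)-EL_n(f)|\le\sum_xc(x)\,E|N_n(x)-m(x)|.\tag{3.3}$$

A sum $N$ of independent indicators with mean $m$ has variance at most $m$, so $E|N-m|\le2m\wedge m^{1/2}$. Also $H(N)\le N\wedge2N^{1/2}$, so $EH(N)\le m\wedge2m^{1/2}$. Adding (3.2) and (3.3),

$$n|D_n|\le5\sum_xc(x)\{m(x)\wedge m(x)^{1/2}\}.$$

Finally, $m(x)\le Knp(x)$ by (1.2). ∎

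The main theorem follows.

THEOREM 3.1. *Under* (A1) *and* (A3), $|D_n|\le20K\beta^{3/2}S\,n^{-1/2}$ *for all $\boldsymbol\theta$ and $n$.*

PROOF. Write $q=p^{1/2}$. By (1.2), $\sum wq=\beta^{1/2}S$, so (3.1) gives

$$|D_n|\le10\beta K\Big(\beta\sum q+\beta^{1/2}S\Big)n^{-1/2}.$$

This already proves the rate under either of Gilliland's sets of hypotheses. To dispense with (A2), note that

$$2q(x)-q(x+1)\le q(x)^2/q(x+1)=\beta^{-1/2}\{w(x+1)p(x)\}^{1/2}.$$

Summing over $x\le J$ gives $\sum_{x\le J}q(x)\le\beta^{-1/2}S+q(J+1)$. Hence $\sum q\le\beta^{-1/2}S$. ∎

The next theorem contains Gilliland's Theorems 3.1 and 3.3, which give uniform convergence under (A1⁺) and convergence for each $\boldsymbol\theta$ under (A1). The one after it improves the rate $n^{-1/3}\log n$ of his Theorem 3.4.

THEOREM 3.2. *Under* (A1), $D_n\to0$ *uniformly in $\boldsymbol\theta$.*

PROOF. Since $\sum(\beta+w)p=2\beta$, dominated convergence applies in (3.1). ∎

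THEOREM 3.3. *Under* (A1), (A2⁺) *and* (A3⁻), $|D_n|=O((n^{-1}\log n)^{1/2})$ *uniformly in $\boldsymbol\theta$.*

PROOF. By the Schwarz inequality, the square of the sum in (3.1) is at most $\sum(\beta+w)^2p\cdot\sum(p\wedge n^{-1})$. The first factor equals $3\beta^2+\beta\sum w(x+1)p(x)$, which is finite. Since $p(x)=O(\rho^x)$, splitting the second at $x=\log n/\log(1/\rho)$ shows it to be $O(n^{-1}\log n)$. ∎

3.2. *A logarithmic bound.* All five of Gilliland's theorems are now proved. The method yields more if (3.3) is replaced by the completion of the square that is customary in least squares theory.

THEOREM 3.4. *Under* (A1), *for all $\boldsymbol\theta$ and $n$,*

$$|D_n|\le12\beta\,n^{-1}\sum_x(\beta+w(x))\log(1+Knp(x)).\tag{3.4}$$

PROOF. By (1.2), $w(x+1)m(x+1)\le\beta m(x)$, so there is $\psi\in\mathcal F$ with $w(x+1)m(x+1)=\psi(x)m(x)$ for all $x$. By (2.3), $\psi$ minimizes $EL_n$. Hence $C=\sum_xE\Delta_x$, where $\Delta_x\ge0$ is the $x$th term of $L_n(\psi)-L_n(f_n)$ in (2.3).

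Fix $x$ and write $U=N_n(x)$, $V=w(x+1)N_n(x+1)$, $a=f_n(x)$, $b=\psi(x)$ and $m=m(x)$. Then $EU=m$, $EV=bm$ and

$$\begin{aligned}\Delta_x&=(Ub^2-2Vb)-(Ua^2-2Va)\\&=(a-b)\{2(V-bm)-(a+b)(U-m)\}-m(a-b)^2.\end{aligned}$$

The first line gives $E\Delta_x\le-mb^2+2\beta EV\le c(x+1)m(x+1)$. If $m(x+1)>0$, then $m>0$, and the second line gives $\Delta_x\le(|V-bm|+\beta|U-m|)^2/m$. Since $\operatorname{Var}U\le m$ and $\operatorname{Var}V\le w(x+1)^2m(x+1)\le\beta w(x+1)m$, it follows that $E\Delta_x\le c(x+1)$. Thus

$$0\le C\le\sum_xc(x)\{1\wedge m(x)\}.$$

The inequality $t\le2\log(1+t)$ on $[0,1]$ gives both $1\wedge m\le2\log(1+m)$ and $H(N)\le2\log(1+N)$. With (3.2) and Jensen's inequality we get $n|D_n|\le6\sum_xc(x)\log(1+m(x))$, and (3.4) follows. ∎

3.3. *Examples and remarks.* Since $\log(1+t)\le t^{1/2}$, dominated convergence in (3.4) shows that under (A1) and (A3) one has $D_n=o(n^{-1/2})$ uniformly in $\boldsymbol\theta$. The exponent cannot be improved in general: Example 3.2 of Gilliland (1968) gives, for each $a>0$, a family satisfying (A3) and a sequence $\boldsymbol\theta$ with $D_n$ at least of order $n^{-1/2}(\log n)^{-1-a}$. For the usual families, however, the rate is much faster.

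EXAMPLE 3.1. For the negative binomial family, $g(x)=\binom{a+x-1}{x}$ with $a>0$ and $\beta<1$. Here $w$ is bounded and $p(x)=O(\rho^x)$ for some $\rho<1$. In (3.4) the terms with $x\le\log n/\log(1/\rho)$ are each $O(\log n)$, and the others have a bounded sum. So $|D_n|=O(n^{-1}\log^2n)$ uniformly in $\boldsymbol\theta$.

EXAMPLE 3.2. For the Poisson family, $w(x)=x$ and $Kp(x)=\beta^x/x!$. Let $J$ be the least integer with $J\ge2\beta$ and $n\beta^J/J!\le1$, so that $J=O(\log n/\log\log n)$. The terms with $x<J$ contribute $O(J^2\log n)$ to the sum in (3.4). The others contribute at most $\sum_{x\ge J}(\beta+x)2^{J-x}=O(J)$. Hence, uniformly in $\boldsymbol\theta$,

$$|D_n|=O\!\left(\frac{\log^3n}{n(\log\log n)^2}\right).$$

Polyanskiy and Wu (2021), Theorem 2 and Proposition 3, show that in this family every procedure, even one which sees all $n$ observations in advance, has $\sup_{\boldsymbol\theta}D_n$ at least of order $n^{-1}(\log n/\log\log n)^2$. The procedures $\boldsymbol\varphi^*$ and $\boldsymbol\varphi^{**}$ are therefore within a factor $O(\log n)$ of the best possible.
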